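# Privacy-Preserving *K*-Means over Vertically Partitioned Data with Nearly Optimal Communication in High Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $r$ sites hold different attributes of the same $n$ entities and wish to run $k$-means. The protocol of Vaidya and Clifton discloses every intermediate clustering and the number of iterations. Under a learning-with-errors assumption, we give a protocol for up to $T$ iterations that discloses only the final clustering to any semi-honest coalition. For word length $w$ it sends $O(rnkT\log r\log w)$ bits, plus a term that is of lower order for large $n$.

We prove that $\Omega(rnkT\log w)$ bits are necessary even without privacy. This holds for even $n$, a small stopping threshold and sufficient (logarithmic) precision, when $n$ and the number of attributes per site are at least $4kT$. In that range our protocol is optimal up to a constant factor for every fixed number of sites.

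**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data mining

**General Terms:** Security, Theory

**Keywords:** Privacy, clustering, communication complexity

## 1. INTRODUCTION

A clustering may be safe to publish even though the steps that produced it are not. Consider a hospital, an insurer and a genetics laboratory that agree to group their common patients. Each consents to the release of the final groups. None has consented to the release of a history showing which patients moved, when they moved, and who followed them. Nor can the sites conveniently pool encrypted copies of their records, since each record may be very long.

Vaidya and Clifton [27] introduced private $k$-means for such *vertically partitioned* data. Their main theorem states that their protocol reveals at most the assignment of points in each iteration and the number of iterations. The protocol sends $O(rnk)$ ciphertexts per iteration, regardless of the dimension. It needs three non-colluding sites, and its collusion-resistant variant multiplies the cost by the coalition size. Later protocols hide the history, but they send a full-length number for every point, cluster and iteration, or else an encrypted copy of the data (see Section 6).

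We determine how much communication the task needs. Let each site hold $d$ attributes of $b$ bits, let $T$ be a public limit on the iterations, and put $w=b+\lceil\log(ndr)\rceil$. Write $\kappa$ for the security parameter.

* **A protocol (Theorems 2 and 4).** Assume learning with errors (LWE) with subexponential modulus-to-noise ratio. Exact $k$-means can be computed, revealing only the final assignment to any $r-1$ semi-honest sites, with
$$O(rnkT\log r\log w)+T\cdot\mathrm{poly}(\kappa,r,w)\ \text{ bits}.$$
The leading term is free of $\kappa$ and only logarithmic in the length of the numbers compared.

* **A lower bound (Theorem 5).** If $n,d\ge4k$, every protocol, private or not, needs $\Omega(rn\min\{kT,n,d\}\log b)$ bits.

* **The need for an assumption (Theorem 3).** Suppose $d\ge4$ and $T\ge3$. If the history must be hidden unconditionally, each site needs $\Omega(nb\min\{n,d\})$ bits in the worst case, even if nobody colludes.

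Both lower bounds assume that $n$ is even, that the stopping threshold is at most 1, and that $b$ is at least a large constant times $\log(nr)$.

The protocol compares sums without transmitting them and runs the comparisons under encryption. The main lower bound makes the $k$ means visit a fresh set of directions in every iteration. Each iteration then poses $\Omega(nk)$ independent comparisons, and a single negative answer changes the clustering permanently.

Section 2 gives the protocol and Section 3 proves it private. Section 4 asks what non-collusion could buy. Section 5 proves the communication bounds, and Section 6 reviews earlier work.

## 2. PRIVATE *K*-MEANS PROTOCOL

There are parties $P_1,\dots,P_r$, with $r\ge2$ and $2\le k\le n$. Each holds $d$ coordinates of each of the $n$ points and of the $k$ initial means. All are integers of absolute value at most $2^b$. The parameters are public, as is a rational threshold $Th\ge0$ of $O(w)$ bits. Logarithms are binary.

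An iteration assigns each point to the nearest mean in Euclidean distance, breaking ties toward the lowest index. It then replaces each mean $\mu_i$ by the exact average $\mu_i'$ of its cluster. An empty cluster keeps its mean. The run ends when $\sum_i\|\mu_i'-\mu_i\|^2\le Th$, or after $T$ iterations.

Every party must output the last assignment. From it, a party can compute its own coordinates of the means of the nonempty clusters.

We first solve the problem without privacy. Party $P_j$ writes its part of a point as $x_j$ and its part of mean $i$ as $\mu_{ij}=\sigma_{ij}/n_i$. Here $\sigma_{ij}$ is an integer vector, and initially $n_i=1$.

**Algorithm 1: plain $k$-means.** Repeat the following exactly $T$ times.

1. For every point $x$, hold a knockout tournament among the clusters. In a match between $i<l$, cluster $l$ wins if and only if
$$\sum_j\Big(n_l^2\|n_ix_j-\sigma_{ij}\|^2-n_i^2\|n_lx_j-\sigma_{lj}\|^2\Big)>0.$$
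All matches at one level of the $n$ tournaments are decided by one call to Algorithm 2.
2. Each party updates its $\sigma_{ij}$ and the $n_i$ for the nonempty clusters.
3. Each $P_j$ sends $P_1$ the $k$ integers $(n_in_i')^2\|\mu'_{ij}-\mu_{ij}\|^2$, and $P_1$ evaluates the stopping test.

Party $P_1$ outputs the assignment from the first iteration that passed the test, or from iteration $T$ if none did. All the integers displayed have $O(w)$ bits.

### 2.1 Finding the Closest Cluster

In a batch of $N$ matches, $P_j$ holds integers $a_{jc}$ for $c\in[N]$. They satisfy $|a_{jc}|<2^L$, where $L\ge\max\{2,\log(Nr)\}$. Everyone must learn which sums $s_c=\sum_ja_{jc}$ are positive.

For a single sum with constant error, Viola [28], improving on Nisan [23], uses $O(r\log r\log L)$ bits. We follow that approach and add a correction stage, so that a large batch has negligible error at the same cost per sum.

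Fix $c$ and define $S_\ell=\sum_j\lfloor a_{jc}/2^\ell\rfloor$ for $0\le\ell\le L$. Call level $\ell$ *small* if $-r\le S_\ell\le0$. Level $L$ is small, and
$$2S_{\ell+1}\le S_\ell\le2S_{\ell+1}+r.$$
If a level is not small, it follows that no lower level is small and that all lower levels have the same sign. The small levels therefore form an interval $[\ell^*,L]$.

Call $(\lambda,v)$ a *certificate* if $v=S_\lambda$ and either $\lambda=0$ or $v\notin[-r,0]$. Given a certificate, $s_c>0$ if and only if $v>0$. The level $\lambda=\max\{\ell^*-1,0\}$ gives a certificate with $v\in[-2r,r]$.

Fix a prime $p$ between $2^{L+8}r$ and $2^{L+9}r$, and let $Q=256r^2$. To *test* level $\ell$, draw a public uniform $\theta\in\mathbb Z_p$. Party $P_j$ sends $P_1$ the number
$$\eta_j=\left\lfloor \frac Qp\,\big(\theta\lfloor a_{jc}/2^\ell\rfloor\bmod p\big)\right\rfloor .$$
Party $P_1$ announces "small" if, for some integer $v\in[-r,0]$, the number $\sum_j\eta_j/Q$ is within $r/Q$ of $\theta v/p$ modulo 1.

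**Algorithm 2: signs of $N$ sums.** Let $h=\lceil N/L\rceil+\kappa$.

1. *Search.* For all $c$ in parallel, estimate $\ell^*$ by a noisy binary search with $O(\log L)$ tests. Let $\lambda_c$ be the resulting value of $\lambda$, and put $y_{jc}=\lfloor a_{jc}/2^{\lambda_c}\rfloor$.
2. *Read.* The parties send $y_{jc}\bmod(3r+1)$. Party $P_1$ takes the $v_c\in[-2r,r]$ congruent to their sum.
3. *Locate errors.* Each $P_j$ sends $\sum_cc^iy_{jc}\bmod p$ for $0\le i<2h$. Party $P_1$ derives the same power sums of $e_c=\sum_jy_{jc}-v_c$ and finds the support of $e$ by Reed–Solomon decoding.
4. *Repair.* With an $N$-bit mask, $P_1$ announces the $c$ for which $(\lambda_c,v_c)$ is not a certificate. The parties send those $a_{jc}$ in full, padded or truncated to $h$ numbers. Then $P_1$ announces all $N$ answers.

**Lemma 1.** *Algorithm 2 errs with probability at most $2^{-\kappa}$. It takes $O(\log L)$ rounds and $O(r(N\log r\log L+\kappa L))$ bits.*

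*Proof.* The number $\sum_j\eta_j/Q$ is within $r/Q$ of $\theta S_\ell/p$ modulo 1, so a small level always passes its test. If the level is not small, each $S_\ell-v$ is nonzero modulo $p$. A false answer then requires some uniformly distributed $\theta(S_\ell-v)/p$ to lie within $2r/Q$ of an integer. This has probability at most $(r+1)(4r/Q+1/p)<1/12$.

The search is the walk of Feige et al. [12]. Take a balanced search tree on $\{0,\dots,L\}$ and hang a long path below each leaf. At each step, use two tests to check that $\ell^*$ lies in the current node's interval. If the check fails, move up (or stay at the root). Otherwise move down, using a third test to choose the child.

Whatever the past, a step moves toward the end of the correct path with probability at least $3/4$. By Hoeffding's inequality, after $O(\log L)$ steps the walk is on that path except with probability $1/(6L)$.

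The searches are independent, so at least $h$ of them fail with probability at most
$$\binom Nh(6L)^{-h}\le\Big(\frac{3N}{6Lh}\Big)^h\le2^{-\kappa}.$$
Suppose fewer fail. Every successful search yields a certificate, so $e$ has fewer than $h$ nonzero entries. As $|e_c|<p$ and $N<p$, the $2h$ power sums determine its support. Step 4 then settles every sum that lacks a certificate.

Steps 1 and 2 cost $O(N\log r\log L)$ bits per party. Steps 3 and 4 cost $O(N+hL)=O(N+\kappa L)$. □

### 2.2 Cryptographic Building Blocks

For the cryptographic statements, all parameters are bounded by some polynomial in $\kappa$. The notation $\mathrm{poly}$ always means a fixed polynomial. We assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits. This provides the following tools.

**Rate-one homomorphic encryption [3].** For each depth bound $D$ there is a semantically secure public-key scheme that evaluates polynomial-size circuits of depth $D$ with negligible error. Key generation and encryption of a bit take time $\mathrm{poly}(\kappa,D)$. An $m$-bit result can be compressed to $2m+\mathrm{poly}(\kappa,D)$ bits. Compressed ciphertexts are decrypted blockwise, by inner products and rounding, in depth polylogarithmic in $\kappa D$.

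**Additive homomorphic secret sharing [10].** A secret can be split into $r$ shares, any $r-1$ of which hide it computationally. This takes time polynomial in $\kappa$, $r$, $D$ and the length of the secret. For any public circuit of polynomial size and depth $D$, the holders can locally compute strings whose XOR is the circuit's value on the secret, with negligible error.

**General tools [14].** Any circuit can be evaluated privately against $r-1$ semi-honest parties with $\mathrm{poly}(\kappa,r)$ bits per gate. There is also a pseudorandom function. We write $G(s)$ for its output under key $s$ in counter mode, cut to the length needed.

**Lemma 2.** *Algorithm 1 can be run with negligible error in $R=O(T\log k\log w)$ rounds, with $O(r)$ messages per round. The endpoints and lengths of all messages are fixed in advance. Each local step is a polynomial-size circuit of depth $\mathrm{poly}(\kappa,w)$.*

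*Proof.* There are $T\lceil\log k\rceil$ calls to Algorithm 2, with $L=O(w)$. Party $P_1$ publishes $p$ and a pseudorandom-function key from which the public coins are derived. Neither depends on the data. For fixed inputs, a wrong output can be recognized efficiently, so using pseudorandom coins changes the error negligibly.

The local steps consist of integer arithmetic, iterated sums and products, sorting, parallel calls to the pseudorandom function, and Reed–Solomon decoding. Peterson's decoder reduces the last to determinants, which have polylogarithmic arithmetic depth [2]. □

### 2.3 Running the Protocol under Encryption

Every round uses a new key that no party knows. Values pass from one key to the next by homomorphic decryption, as in Gentry's bootstrapping [13].

Choose $D=\mathrm{poly}(\kappa,w)$ to exceed the combined depth of $G$, one decryption and one local step. This is possible because the decryption depth is polylogarithmic in $D$.

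**Algorithm 3: private $k$-means.**

*Stage 1: Setup.* The parties use general secure computation to generate the following.

* Key pairs $(pk_t,sk_t)$ for $t\le R$. Everyone receives all $pk_t$, and $E_t=\mathrm{Enc}_{pk_t}(sk_{t-1})$ for $t\ge2$.
* A seed $s^*$ for $P_1$, and a common seed $K_{jl}$ for each pair of parties.
* Homomorphic shares of $(sk_R,s^*)$, one for each party.

*Stage 2: Rounds $t=1,\dots,R$.*

1. Each party homomorphically performs its round-$t$ step under $pk_t$, with its own data built into the circuit. For $t\ge2$, the circuit first unmasks the incoming messages using their encrypted seeds. It then decrypts those messages and the party's previous state using $E_t$.
2. The party compresses its new state and each outgoing message.
3. To send a compressed ciphertext $y$, it draws a fresh seed $s$ and transmits $\big(y\oplus G(s),\ \mathrm{Enc}_{pk_{t+1}}(s)\big)$.

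Round $R$ has no messages. It leaves $P_1$ with a compressed encryption $y^*$ of the output $z$.

*Stage 3: Output.*

1. Party $P_1$ sends $u=y^*\oplus G(s^*)$ to everyone.
2. Each $P_j$ computes its XOR share $z_j$ of $\mathrm{Dec}_{sk_R}(u\oplus G(s^*))$.
3. Each $P_j$ sends $m_j=z_j\oplus\bigoplus_{l\ne j}G(K_{jl})$ to $P_1$, who announces $\bigoplus_jm_j$.

## 3. SECURITY DISCUSSION

### 3.1 The Model

We use the standard definition for deterministic functions [14].

**Definition 1.** A protocol is *private against a coalition* if it is correct except with negligible probability and the coalition's view can be simulated. That is, a polynomial-time algorithm given only the coalition's inputs and the output must produce a computationally indistinguishable view. Coalitions are fixed in advance and follow the protocol.

The composition theorem [14] says that privacy is preserved when a call to an ideal functionality is replaced by a private protocol for it. We may therefore treat Stage 1 as ideal.

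### 3.2 The Encrypted Execution

**Theorem 1.** *Under the LWE assumption of Section 2.2, the view of any coalition of at most $r-1$ parties in Algorithm 3 can be simulated from its inputs and the output $z$ of Algorithm 1.*

*Proof.* By induction on $t$, the round-$t$ ciphertexts encrypt the states and messages of Algorithm 1, except with negligible probability. Hence $\bigoplus_jm_j=\bigoplus_jz_j=z$. We now alter the execution by indistinguishable steps, working backward.

*Stage 3.* Replace $G(K_{jl})$ by a uniform string whenever both parties are honest. The honest $m_j$ are then uniform subject to $\bigoplus_jm_j=\bigoplus_jz_j$. Sample them instead subject to $\bigoplus_jm_j=z$, which is a negligible change.

The honest homomorphic shares are now unused, so we may replace the coalition's shares by shares of zeros. After this, $sk_R$ is used nowhere. If $P_1$ is honest, $s^*$ is used only to mask $u$, and we replace $u$ by a uniform string.

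*Stage 2.* Take $t=R,R-1,\dots,2$, maintaining the invariant that $sk_t$ is unused. By semantic security, replace $E_t$ and all honestly generated seed encryptions under $pk_t$ by encryptions of zeros. Those seeds now occur only as keys for masks. We may therefore replace the masked strings sent by honest parties in round $t-1$ by uniform strings. Since $E_t$ has been replaced, $sk_{t-1}$ is unused and the invariant continues.

In the final experiment, everything the coalition receives can be generated from its inputs, $z$ and the public message lengths. That experiment is the simulator. □

### 3.3 The Complete *k*-Means Protocol

**Theorem 2.** *Under the LWE assumption of Section 2.2, Algorithm 3 computes $k$-means with iteration limit $T$ in polynomial time. It is private against every semi-honest coalition of at most $r-1$ parties, revealing only the final assignment.*

*Proof.* By Lemma 2, $z$ is the correct assignment except with negligible probability. The schedule does not depend on when the stopping test is passed. Theorem 1 and composition complete the proof. □

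No limit $T$ is imposed in [27]. In that setting, run Algorithm 3 with $T=1,2,4,\dots$, and let Algorithm 1 output a fixed "not finished" string whenever no iteration passed the test. Suppose convergence takes a polynomial number $t^*$ of iterations. Then fewer than $4t^*$ are executed in all. By composition, only the final assignment and $\lceil\log t^*\rceil$ are revealed.

## 4. THE ROLE OF COLLUSION

Theorem 2 allows arbitrary collusion but needs a computational assumption. One might hope to trade that assumption for a promise of non-collusion. We show that such a trade is expensive.

In all lower bounds, silence carries no information. Either the schedule is fixed, or messages are self-delimiting and carry addresses that count toward the cost.

**Theorem 3.** *There is a constant $c_0$ for which the following holds. Let $n\ge6$ be even, $d\ge4$, $T\ge3$, $Th\le1$ and $b\ge c_0\log n$. Suppose a $k$-means protocol errs with probability at most $\varepsilon\le1/(30b)$. Suppose also that the view of $P_j$ can be simulated from its input and the output within statistical distance $\varepsilon$. Then $P_j$ exchanges $\Omega(nb\min\{n,d\})$ bits in the worst case. This holds even with helper parties and free input-independent correlated randomness.*

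*Proof.* We reduce from private information retrieval, in the spirit of [6, 7]. Call $P_j$ the server and all other parties together the client. Put $n=2m+2$, $d'=\min\{d,m\}$ and $M=2^{\lfloor b/4\rfloor}$. The server has a table $y\in\{0,\dots,M-1\}^{m\times d'}$. The client has a query $(g,p,\theta)$ and wants to know whether $y_{gp}>\theta$.

*The instance.* There are $m+1$ selector points, $m$ test points and one base point. The client holds two *coarse* coordinates. In units of a large integer $H$, the selectors are at $(-5,0)$, the test points at $(5,0)$ and the base at $(7,6)$.

There are also $d'$ *fine* coordinates at the server, followed by two at the client. The fine parts are as follows.

* Selector $i\in[d']$ has $(e_i,0,0)$, except that selector $p$ has $v=(e_p,1,1)$. Selectors $d'+1,\dots,m$ and the base have 0.
* Test point $i$ has $(y_i,-\theta_i,0)$, where $y_i$ is row $i$, $\theta_g=\theta$, and $\theta_i=M$ for $i\ne g$.
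* Selector $m+1$ has minus the sum of all other fine parts.

The server's coordinates depend only on $y$, and the client's only on the query. Choose a public $H\le M\,\mathrm{poly}(n)$ exceeding the norm of every fine part.

Means 1 and 2 start at coarse positions $(0,0)$ and $(7,6)$. Their fine parts vanish except in the last coordinate, where they are $-100H^2$ and $100H^2$. Any further means start at distance $1000H^2$ along the first coarse axis and never receive a point. All numbers are at most $2^b$ in absolute value.

*The run.* In iteration 1, the last coordinate sends selector $p$ to cluster 2, together with the base. All other points enter cluster 1. The new means have coarse positions $(0,0)$ and $(1,3)$, and fine parts $-v/(2m)$ and $v/2$. From now on, a gap of 4 between coarse squared distances outweighs the fine coordinates.

In iteration 2, all selectors choose cluster 1 (25 against 45), and the base chooses cluster 2 (45 against 85). Test points are tied in the coarse coordinates. For a test point with fine part $f$,
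$$\Big\|f+\frac v{2m}\Big\|^2-\Big\|f-\frac v2\Big\|^2=\Big(1+\frac1m\Big)\Big(\langle f,v\rangle-\frac34\Big(1-\frac1m\Big)\Big).$$
Since $\langle f,v\rangle=y_{ip}-\theta_i$ is an integer, only test point $g$ can enter cluster 2. It does so exactly when $y_{gp}>\theta$. In both of the first two iterations mean 2 moves by more than 1, so a third iteration takes place.

If $g$ did not enter, the coarse means are $(-5/(2m+1),0)$ and $(7,6)$. The test points stay in cluster 1 (at most 36 against 40), and the assignment is stable. Cluster 2 is the base alone.

If $g$ entered, the coarse means are $(-5/m,0)$ and $(6,3)$. All test points move to cluster 2 (10 against at least 25), while the base and the selectors stay where they are. This assignment is stable, because each point then has coarse squared distance at most 40 to its own mean and at least 100 to the other.

Thus the output is one of two fixed assignments, according to the answer.

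*Hiding the answer.* Let $m'=\lfloor m/2\rfloor$. Store a database of $N=m'd'$ entries in the first $m'$ rows, put $y_{m'+g,p}=M-1-y_{gp}$, and fill any leftover row with zeros. The query $(m'+g,p,M-2-\theta)$ has the opposite answer to $(g,p,\theta)$. The client chooses between the two by a private fair coin. The output is then uniform over the two assignments. For a fixed database, the server's views under any two queries are therefore within distance $2\varepsilon$.

*Counting bits.* Let $V$ consist of the server's transcript and its share of the correlated randomness. Given $V$ and the query, the distribution of the client's randomness does not depend on the database. Indeed, consistency with a transcript constrains the two sides separately.

Sampling from that distribution gives a decoder that answers a query from $V$ with error at most $\varepsilon$. If $V$ was instead generated under one fixed reference query, the error is at most $3\varepsilon$. Binary search on $\theta$ then recovers any given entry from $V$ with error at most $3\varepsilon b\le1/10$.

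For a uniform database, Fano's inequality and the independence of the entries give $I(y;V)\ge N(0.9\log M-1)$. The correlated randomness is independent of $y$, so the transcript must have length $\Omega(Nb)$. □

Now take $M=2$ in the same reduction. Consider an efficient protocol without correlated randomness that is computationally private against $P_j$. If $P_j$ sends fewer than $N$ bits, we obtain a nontrivial single-server retrieval scheme, a primitive known to imply oblivious transfer [8].

## 5. COMMUNICATION ANALYSIS

**Theorem 4.** *Algorithm 3 sends $O(rnkT\log r\log w)+T\cdot\mathrm{poly}(\kappa,r,w)$ bits in total, including setup. After setup it takes $O(T\log k\log w)$ rounds.*

*Proof.* One iteration has $n(k-1)$ matches in $\lceil\log k\rceil$ batches. By Lemma 1 they cost $O(rnk\log r\log w+r\kappa w\log k)$ bits. The stopping test costs $O(rkw)$, and $kw\le nk+w^2$ because $k\le n$.

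Encryption at most doubles each message and adds $\mathrm{poly}(\kappa,w)$ bits to it. There are $O(rR)$ messages, and $R\le T\,\mathrm{poly}(w)$. Stage 1 costs $R\cdot\mathrm{poly}(\kappa,r,w)$ bits. Stage 3 costs $O(rn\log k)+\mathrm{poly}(\kappa,r,w)$. □

The rest of this section proves the lower bound. We use the coordinator model with public coins, in which every party talks only to a coordinator that has no input. Routing a point-to-point protocol through a coordinator changes its cost by a constant factor.

### 5.1 Checking Many Comparisons

In the problem $\mathrm{POS}(N,A)$, party $P_j$ holds integers $a_{jc}\in[-A,A]$ for $c\in[N]$. The sums $s_c=\sum_ja_{jc}$ are promised to be nonzero. The task is to decide whether all of them are positive.

We start with two parties. We claim no novelty for the next lemma (see Section 6), but give a direct proof of the form we need.

**Lemma 3.** *Let $M$ be sufficiently large. Alice has $x\in[M]^N$ and Bob has $y\in[M]^N$, with $x_c\ne y_c$ for all $c$. Deciding with error $1/10$ whether $x_c>y_c$ for all $c$ takes $\Omega(N\log\log M)$ bits.*

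*Proof.* Suppose $C$ bits suffice. Define $\mu_+(x,y)=1/(Z(x-y))$ on $1\le y<x\le M$, where
$$Z=\sum_{s<M}\frac{M-s}s\ge M(\ln M-1).$$
Let $\mu_-$ be the transpose of $\mu_+$.

*Reduction to one pair.* We use the embedding of [1]. The players publicly choose a uniform $c$ and place their pair in position $c$. They fill the other positions from $\mu_+$, drawing $X_{<c}$ and $Y_{>c}$ publicly and the missing halves privately. This gives a protocol for one pair, with error at most $1/10$ whenever $x\ne y$.

Let $\Pi$ be the transcript of the $N$-pair protocol. Under $\mu_+$, the information Bob learns about Alice's number is
$$\frac1N\sum_cI(X_c;\Pi\mid X_{<c},Y_{\ge c})\le\frac1N\sum_cI(X_c;\Pi\mid X_{<c},Y)\le\frac CN.$$
The first inequality holds because $Y_{<c}$ is conditionally independent of $X_c$. The second is the chain rule. The same bound holds with the players exchanged.

*Likelihood ratios.* A transcript $\omega$ of the one-pair protocol, public coins included, has probability $f_\omega(x)g_\omega(y)$. Under $\mu_+$, put
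$$\bar f_\omega(y)=\mathbb E[f_\omega(X)\mid Y=y],\qquad \bar g_\omega(x)=\mathbb E[g_\omega(Y)\mid X=x].$$
The two information costs are the expectations of $\log(f_\omega(X)/\bar f_\omega(Y))$ and $\log(g_\omega(Y)/\bar g_\omega(X))$. The negative part of a log-likelihood ratio has expectation at most 1. By Markov's inequality, each ratio exceeds $K=2^{20(1+C/N)}$ with probability at most $1/20$.

For each accepting $\omega$ and each $\alpha,\beta\in\{2^i:i\in\mathbb Z\}$, define subsets of the supports of $X$ and $Y$ by
$$U=\{x:\alpha\le f_\omega(x)<2\alpha,\ \beta\le K\bar g_\omega(x)\},$$
$$V=\{y:\beta\le g_\omega(y)<2\beta,\ \alpha\le K\bar f_\omega(y)\}.$$
For fixed $\omega$ the rectangles $U\times V$ are disjoint. Let $\Sigma_\pm=\sum_{\omega,\alpha,\beta}\alpha\beta\,\mu_\pm(U\times V)$.

The sum $\Sigma_-$ is at most the probability of accepting under $\mu_-$, so $\Sigma_-\le1/10$. Under $\mu_+$, the rectangles cover every accepting outcome whose two ratios are at most $K$. Hence $\Sigma_+\ge\frac14(1-\frac1{10}-\frac1{10})=\frac15$.

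Summing a geometric series in $\beta$ gives
$$\sum_{\omega,\alpha,\beta}\alpha\beta|U|\le2K\sum_x\sum_\omega f_\omega(x)\bar g_\omega(x)\le2KM,$$
and the same bound holds for $V$.

Hilbert's inequality [15] states that $|\sum_{x\ne y}a_xb_y/(x-y)|\le\pi\|a\|_2\|b\|_2$. It yields
$$(\mu_+-\mu_-)(U\times V)\le\frac{\pi(|U|+|V|)}{2Z}.$$
Therefore $1/10\le\Sigma_+-\Sigma_-\le2\pi KM/Z$. So $K=\Omega(\log M)$, and $C=\Omega(N\log\log M)$. □

**Lemma 4.** *For sufficiently large $M$ and $A=101rNM$, solving $\mathrm{POS}(N,A)$ with error $1/3$ takes $\Omega(rN\log\log M)$ bits.*

*Proof.* We use symmetrization [24]. Given $x,y$ as in Lemma 3, publicly draw a uniform $J\in\{2,\dots,r\}$ and uniform vectors $\rho_2,\dots,\rho_r\in[100NM]^N$. Alice plays $P_J$ with input $\rho_J+x$. Bob plays the coordinator and everyone else. He gives $P_1$ the input $-y-\sum_j\rho_j$ and each remaining $P_j$ the input $\rho_j$. The inputs sum to $x-y$.

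Compare this with the experiment in which every $P_j$ with $j\ge2$ gets $\rho_j$, and $P_1$ gets $x-y-\sum_j\rho_j$. In both experiments the input of $P_1$ is determined by the others in the same way. The statistical distance is thus at most that between $\rho_J+x$ and $\rho_J$, which is at most $1/100$.

In the second experiment $J$ is independent of the inputs. A protocol of total cost $C$ therefore uses link $J$ for at most $C/(r-1)$ bits in expectation. Alice and Bob abandon the simulation if it exceeds $100C/(r-1)$ bits, which adds at most $2/100$ to the error. A constant number of repetitions reduces the error to $1/10$, and Lemma 3 applies. □

### 5.2 Making *k*-Means Perform the Comparisons

We first construct a *clock* with $\tau$ positions. In $\mathbb R^{\tau+1}$, with basis $e_0,\dots,e_\tau$, put
$$u(t)=3\tau e_0+7\sum_{s=1}^{t}e_s+3e_{t+1}-\sum_{s=t+2}^{\tau}e_s\qquad(0\le t<\tau).$$
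Let $v_s=2(e_s+e_{s+1})$ for $1\le s<\tau$, and $v_0=u(0)+\sum_{s\ge1}v_s$. The clock has three properties.

**(a)** $u(t)=\sum_{s\le t}v_s-\sum_{s>t}v_s$. This holds for $t=0$, and $u(t)-u(t-1)=2v_t$.

**(b)** $\langle v_s,u(t)\rangle$ is positive for $s\le t+1$ and negative otherwise. It is at least 20 for $1\le s\le t$, equals 4 for $s=t+1$, and equals $-4$ for larger $s$. The coordinates $1,\dots,\tau$ of $v_0$ lie in $[1,5]$, so $\langle v_0,u(t)\rangle\ge9\tau^2-5\tau>0$.

**(c)** For any integers $z_0,\dots,z_{\tau-1}$, there is an integer vector $y$ with $\langle y,u(t)\rangle=12\tau z_t$ for all $t$. Its entries are at most $\mathrm{poly}(\tau)\max_t|z_t|$ in absolute value. To find it, put $y_1=0$ and $y_{t+1}=3\tau(z_t-z_{t-1})-y_t$, which gives the correct consecutive differences. These entries are multiples of $3\tau$, so the equation for $t=0$ has an integer solution $y_0$.

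**Lemma 5.** *Let $n$ be even, $n,d\ge4k$ and $Th\le1$. For some $N=\Omega(n\min\{kT,n,d\})$ with $N\le n^2$, the problem $\mathrm{POS}(N,A)$ reduces without communication to $k$-means with coordinates bounded by $A\cdot\mathrm{poly}(n,r)$.*

*Proof.* Set
$$q=\lfloor k/2\rfloor,\qquad \tau=\min\Big\{T,\Big\lfloor\frac{\min\{n,d\}}{4k}\Big\rfloor\Big\},\qquad m=\frac n2-q(\tau+1)\ge\frac n4.$$
Index the sums as $s_{git}$, with $g\in[m]$ and $0\le t<\tau$. The index $i$ is 1 if $q=1$, and ranges over $2,\dots,q$ otherwise. Then $N=m\tau\max\{1,q-1\}$ has the stated size.

*The instance.* Each party has $q$ blocks of $\tau+1$ *horizontal* coordinates. For $v\in\mathbb R^{\tau+1}$, let $v^{[i]}$ equal $v$ in block $i$ of every party and 0 elsewhere. Party $P_1$ also has $2q$ *vertical* coordinates, with unit vectors $h_1,\dots,h_{2q}$. No party uses more than $q(\tau+3)\le d$ coordinates.

Define nominal cluster sizes $\nu_1=\nu_2=m+\tau+1$, and $\nu_l=\tau+1$ for $2<l\le2q$. These sum to $n$. Put $\alpha_2=m+1$ and $\alpha_l=1$ for $l\ne2$. There are three kinds of points.

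* *Clock points* are $\pm\nu_{2i}v_s^{[i]}$, for $i\in[q]$ and $0\le s<\tau$.
* *Test points* $x_1,\dots,x_m$ are horizontal and satisfy
$$\frac{\langle x_g,u(t)^{[i]}\rangle}{12\tau}=\begin{cases}s_{g1t}&\text{if }q=1,\\ rA&\text{if }q\ge2,\ i=1,\\ rA-s_{git}&\text{if }q\ge2,\ i\ge2.\end{cases}$$
Each party builds its own coordinates by (c). According to the case, it takes $z_t$ to be its summand, or $A$, or $A$ minus its summand.
* Cluster $l$ has $\alpha_l$ *anchors*, each with vertical part $(\nu_l/\alpha_l)Hh_l$. The anchor of cluster 1 has horizontal part $-\sum_gx_g$. The other anchors have horizontal part 0.

This makes $2q\tau+m+(2q+m)=n$ points. Say that the means are in *state $t$* if, for all $i$,
$$\mu_{2i-1}=Hh_{2i-1}+u(t)^{[i]},\qquad\mu_{2i}=Hh_{2i}-u(t)^{[i]}.$$
They start in state 0.

Let $W\le A\,\mathrm{poly}(n,r)$ be a public bound on the horizontal norms of the points and initial means. It also bounds those of all later means. Let $H$ be the least positive multiple of $m+1$ with $H^2>4nW^2$.

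For odd $k$, the last mean starts at $-10nHh_1$. It never receives a point, because all points and all other means have norm at most $2nH$. We ignore it below.

*Anchors never move.* Suppose every cluster $l$ contains its own anchors and has size $n_l$. Its mean then has vertical part $(\nu_l/n_l)Hh_l$. The initial means have this form too, with $n_l=\nu_l$.

An anchor of cluster $l$ has vertical length $\rho=\nu_lH/\alpha_l\ge H$. Its squared distance to its own mean is at most
$$\rho^2(1-\alpha_l/n_l)^2+4W^2\le\rho^2(1-1/n)+4W^2<\rho^2.$$
Its squared distance to any other mean is at least $\rho^2$. By induction, anchors always choose their own clusters.

*One iteration from state $t$.* All $2q$ means have the same norm, so a horizontal point chooses the mean with which it has the largest inner product.

Let $t'=\min\{t+1,\tau-1\}$. By (b) and the orthogonality of the blocks, clusters $2i-1$ and $2i$ each receive $\tau$ clock points. By (a), these sum to $\nu_{2i}u(t')^{[i]}$ and $-\nu_{2i}u(t')^{[i]}$ respectively.

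Test point $x_g$ chooses cluster 1 exactly when $s_{git}>0$ for every applicable $i$. For $q=1$ this is immediate. For $q\ge2$ the condition is $|rA-s_{git}|<rA$, and we know that $0<|s_{git}|\le rA$.

If all test points choose cluster 1, its anchor cancels their sum. Every cluster then has its nominal size, and the means pass to state $t'$. For $t<\tau-1$ they move by more than 1, so the run continues.

Consequently, if all $N$ sums are positive, the run ends after $\tau$ iterations with $n_1=\nu_1$. Otherwise let $t$ be the first position with a negative sum. Iteration $t+1\le T$ takes place and produces $n_1<\nu_1$.

*A deficit is permanent.* If $n_1<\nu_1$, then $n_l>\nu_l$ for some $l$. Every horizontal point has squared distance at most $H^2+4W^2$ to $\mu_l$. Its squared distance to $\mu_1$ is at least
$$H^2(1+1/n)^2>H^2+4W^2.$$
In the next iteration cluster 1 therefore holds only its anchor, and again $n_1<\nu_1$.

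Thus, whenever the run stops, cluster 1 has size $\nu_1$ if and only if all the sums are positive. □

### 5.3 Optimality

**Theorem 5.** *There is a constant $c_0$ for which the following holds. Let $n$ be even, $k\ge2$, $n,d\ge4k$, $Th\le1$ and $b\ge c_0\log(nr)$. Every $r$-party protocol that computes the final $k$-means assignment with error at most $1/3$ sends*
$$\Omega\big(rn\min\{kT,n,d\}\log b\big)$$
*bits in the worst case.*

*Proof.* Take $N$ from Lemma 5, $M=2^{\lfloor b/2\rfloor}$ and $A=101rNM$. The coordinates in the reduction are at most $M\,\mathrm{poly}(n,r)\le2^b$. Lemma 4 now gives the bound. □

**Corollary 1.** *Assume the hypotheses of Theorems 2 and 5. Suppose also that $n,d\ge4kT$, that $b\ge\log d$, and that $n$ exceeds a fixed polynomial in $\kappa$, $r$ and $b$. Then the cost of Algorithm 3 is within a factor $O(\log r)$ of the best possible, even among protocols with no privacy. For fixed $r$, both private and non-private $k$-means have communication complexity $\Theta(nkT\log b)$.*

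*Proof.* Here $w=\Theta(b)$, and the additive term of Theorem 4 is absorbed by the leading term. □

## 6. CONCLUSIONS

The leakage in [27] has been removed before, at a higher cost in high dimension. Bunn and Ostrovsky [5] did so for two parties. Mohassel, Rosulek and Trieu [21] and Liu et al. [19] gave faster protocols, and Hegde et al. [17] survey the area. These protocols spend at least a word per point, cluster and iteration. Mazzone et al. [20] transmit the encrypted attributes once and release differentially private intermediate means. Their cost grows with $nd$ and is attractive in low dimension.

Ding et al. [9] and Huang et al. [18] study approximation of the $k$-means objective on vertically partitioned data. That is a different task, and its known lower bounds do not involve iterations. We know of no earlier communication lower bound for our problem that grows with $T$. Long runs of $k$-means were constructed by Har-Peled and Sadri [16], and Roughgarden and Wang [25] made the method simulate general computations. Our construction has the additional job of posing $\Omega(nk)$ fresh distributed comparisons in each iteration.

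Several of our tools are adapted from earlier work. Turning a plain protocol into a private one of similar cost goes back to Naor and Nissim [22]. Döttling et al. [11] achieve rate close to one using homomorphic encryption. Algorithm 3 applies these ideas so that the total point-to-point cost is preserved.

The lower bound for one comparison is due to Viola [28] and to Braverman and Weinstein [4], whose passage from information to discrepancy underlies Lemma 3. Hilbert's inequality is used for this function in [26]. Watson [29] proved the corresponding bound for a majority of comparisons, and we recall the version for a conjunction being credited to Sherif.

The new contributions are the reductions in Lemma 5 and Theorem 3, and a fully private protocol whose cost meets the resulting bound in the range of Corollary 1.

Some questions remain. A factor $\log r$ separates the bounds when the number of sites grows. We have not determined the exact complexity when $kT$ is much larger than $\min\{n,d\}$. Our security proof covers only semi-honest parties. Finally, the protocol relies on general homomorphic evaluation and has a large additive overhead, so its advantage is asymptotic. Reaching the same communication with lighter tools would be valuable.
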